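# THREE ANGLE THRESHOLDS FOR THE SPARSE REPRESENTATION OF TYPICAL VECTORS IN DISJOINT SUBSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $N$ unit data points in a union of disjoint subspaces, we ask when $\ell_1$ minimization represents a vector of a $d$-dimensional subspace by points of that subspace. Elhamifar and Vidal proved that it always does if $\mu<\sigma/\sqrt d$. Here $\mu$ is the cosine of the smallest principal angle, and $\sigma$ is the best least singular value of a basis chosen from the data in the subspace. We determine how far this condition can be relaxed when the data are arbitrary and the vector is uniformly random. For fixed $\sigma$, large $d$ and polynomially many points, there are three answers. For *exact recovery*, even the constant cannot be improved. For a *small residual*, and for correct classification by residuals, the threshold has order $\sigma/(d\log N)^{1/4}$. For a *small fraction of wrong $\ell_1$ mass*, it has order $\sigma^2/\log N$. The guarantees follow from a Gaussian inequality for norms, and we construct data sets that match them.

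***Index Terms***— Subspace clustering, sparse representation, principal angles, lower bounds, Gaussian width.

## 1. INTRODUCTION

Sparse subspace clustering (SSC) [1] and sparse representation classification (SRC) [2] both expand a vector in the available data with minimum $\ell_1$ norm. Both work well when the expansion uses only points from the subspace that contains the vector.

For disjoint subspaces, Elhamifar and Vidal [3] proved that this happens whenever $\mu<\sigma/\sqrt d$. Later work replaced $\sigma/\sqrt d$ by the inradius $r$ of the data [4, 5], and gave exact criteria in terms of auxiliary linear programs [6, 7]. However, $r=O(\sqrt{\log N/d})$ for every data set. The known angle conditions for arbitrary data of polynomial size therefore require almost orthogonal subspaces. The bounds on approximate recovery from noisy data in [8] also require incoherence below the inradius. It is observed in [9] that classification does not need exact recovery, but the consistency theorem there assumes independent subspaces.

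Two ways past the factor $\sqrt d$ are known. If all data points are uniformly random, with more than $2d$ per subspace, then $\mu\lesssim1/\log N$ suffices [4]. If the points of the subspace are just an orthonormal basis and the coefficients have random signs, then $\mu\lesssim1/\sqrt{\log N}$ suffices [10]. Neither result covers arbitrary overcomplete data.

In this paper, the data are arbitrary and only the represented vector is random. The table gives the largest order of $\mu$ at which each conclusion holds for all data sets. It refers to fixed $\sigma\in(0,1]$, $d\to\infty$, and $N$ a sufficiently large power of $d$.

| Conclusion | For every vector | For most vectors |
|---|---|---|
| No wrong coefficient | $\sigma/\sqrt d$ | $\sigma/\sqrt d$ |
| Small residual | $\sigma/\sqrt d$ | $\sigma/(d\log N)^{1/4}$ |
| Small fraction of wrong $\ell_1$ mass | $\sigma/\sqrt d$ | $\sigma^2/\log N$ |

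Thus the condition of [3] cannot be weakened by allowing exceptional vectors alone, or small errors alone. Allowing both gains a power of $d$. In particular, the sparse recovery error used in the simulations of [3] obeys a bound with no factor $\sqrt d$. To our knowledge, both the guarantees beyond $\sigma/\sqrt d$ and the examples behind the last column are new.

## 2. PROBLEM STATEMENT

Let $S_1,\dots,S_n\subset\mathbb R^D$ be subspaces that pairwise meet only at the origin. The columns of $Y_i$ are unit vectors spanning $S_i$. There are at most $N$ columns in total, where $N\ge2$. We study vectors of $S_1$, and write $d=\dim S_1$, $Y=Y_1$ and $\widehat Y=[Y_2,\dots,Y_n]$. For $y\in S_1$, consider
$$\min\ \|c\|_1+\|\widehat c\|_1\quad\text{subject to}\quad y=Yc+\widehat Y\widehat c. \tag{1}$$

**Definition 1** *Let $\mu$ be the largest inner product between a unit vector of $S_1$ and a unit vector of another $S_j$. Let $\sigma_i$ be the largest least singular value of a basis of $S_i$ formed from columns of $Y_i$. The* inradius *$r$ is the radius of the largest centered ball of $S_1$ contained in $\operatorname{conv}(\pm Y)$.*

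Expanding in the best basis shows that $r\ge\sigma_1/\sqrt d$.

**Definition 2** *A solution of (1) is* exact *if $\widehat c=0$. Its* residual *and its* sparse recovery error *are*
$$\mathrm{Res}=\|y-Yc\|_2,\qquad \mathrm{SpErr}=\frac{\|\widehat c\|_1}{\|c\|_1+\|\widehat c\|_1}.$$

SRC returns an index $i$ minimizing $\|y-Y_ic_i\|_2$, where $c_i$ is the block of the solution belonging to $Y_i$.

The vector $\widehat Y\widehat c=y-Yc$ lies in $S_1$, and each column of $\widehat Y$ has a projection of norm at most $\mu$ on $S_1$. Hence, as in [3],
$$\mathrm{Res}\le\mu\|\widehat c\|_1. \tag{2}$$

Unless stated otherwise, the data are fixed and $y$ is uniform on the unit sphere of $S_1$. We write $g$ for a standard Gaussian vector, so that $y=g/\|g\|_2$. The letter $C$ denotes positive absolute constants.

We use three standard facts. First, by linear programming duality,
$$\min\{\|c\|_1: Mc=x\}=\max\{\langle\lambda,x\rangle:\|M^\top\lambda\|_\infty\le1\}.$$
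Every pair of primal and dual solutions satisfies $(M^\top\lambda)_j=\operatorname{sign}c_j$ whenever $c_j\ne0$. Second, if $h$ is $R$-Lipschitz and $t\ge0$, then [11]
$$\mathbb E e^{t(h(g)-\mathbb Eh(g))}\le e^{t^2R^2/2},\qquad \mathbb P\big(h(g)\ge\mathbb Eh(g)+t\big)\le e^{-t^2/(2R^2)}. \tag{3}$$
Third, if $\theta$ is uniform on the unit sphere of $\mathbb R^m$, then [12]
$$\mathbb P(|\langle\theta,a\rangle|\ge t)\le2e^{-mt^2/(2\|a\|_2^2)}. \tag{4}$$

## 3. REPRESENTATION OF TYPICAL VECTORS

We first bound the wrong coefficients from above. The idea is that a solution spending $\ell_1$ mass $t$ on other subspaces must save at least $t$ in its own, while for a typical vector the possible saving grows at most like $\sqrt t$. We then construct data that give lower bounds, and combine the two directions.

### 3.1. Upper bound on the wrong coefficients

The following lemma controls the saving. Its proof uses a Gaussian shift, as in the proof of the dual Sudakov inequality [13], and the relative entropy decoupling of [14, 15].

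**Lemma 1** *Let $\phi$ be a norm on $\mathbb R^d$ with $\phi\le R\|\cdot\|_2$. Let $T=-T$ be nonempty and compact, and put $\omega(T)=\mathbb E\max_{z\in T}\langle g,z\rangle$. Then*
$$\mathbb E\Big[\phi(g)-\min_{z\in T}\phi(g-z)\Big]\le2R\sqrt{\omega(T)}.$$

**Proof.** Define
$$\Psi(x,\xi)=\min_{z\in T}\big[\phi(x-z)+\langle\xi,z\rangle\big],\qquad\psi(\xi)=\mathbb E\Psi(g,\xi).$$
The function $\Psi$ is $R$-Lipschitz in $x$ and concave in $\xi$, and $\Psi(-x,-\xi)=\Psi(x,\xi)$. So $\psi$ is concave and even, which gives $\psi(\xi)\le\psi(0)$ for all $\xi$.

Let $\lambda=\nabla\phi(g)$, which exists almost surely and has $\|\lambda\|_2\le R$. For $\eta>0$, set $\xi=\lambda+\eta g'$, where $g'$ is an independent copy of $g$. By convexity, $\phi(g-z)+\langle\lambda,z\rangle\ge\phi(g)$ for all $z$. Therefore
$$\mathbb E\Psi(g,\xi)\ge\mathbb E\phi(g)-\eta\,\omega(T). \tag{5}$$

Let $P$ be the law of $(g,\xi)$ and $P_0$ the law of $(g,\eta g')$. Their relative entropy is
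$$\mathrm{KL}(P\|P_0)=\frac{\mathbb E\|\lambda\|_2^2}{2\eta^2}\le \frac{R^2}{2\eta^2}.$$
Put $Z(x,\xi)=(\Psi(x,\xi)-\psi(\xi))/\eta$. Under $P_0$ the two arguments are independent, so (3) gives $\log\mathbb E_{P_0}e^Z\le R^2/(2\eta^2)$. The entropy inequality $\mathbb E_PZ\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^Z$ now yields
$$\mathbb E\Psi(g,\xi)\le\mathbb E\psi(\xi)+R^2/\eta\le\psi(0)+R^2/\eta. \tag{6}$$
By (5) and (6), $\mathbb E\phi(g)-\psi(0)\le\eta\,\omega(T)+R^2/\eta$. Take the infimum over $\eta$. ∎

**Theorem 1** *Let $\sigma>0$ and suppose that $r\ge\sigma/\sqrt d$, as is the case when $\sigma_1\ge\sigma$. With probability at least $1-N^{-5}$, every solution of (1) satisfies*
$$\|\widehat c\|_1\le64\,\frac{\mu\sqrt{d\log N}}{\sigma^2},\qquad \mathrm{Res}\le64\,\frac{\mu^2\sqrt{d\log N}}{\sigma^2},\qquad \mathrm{SpErr}\le256\,\frac{\mu\log N}{\sigma^2}. \tag{7}$$

**Proof.** On $S_1$, let $\phi(x)=\min\{\|c\|_1:Yc=x\}$. Then $\phi\le R\|\cdot\|_2$ with $R=\sqrt d/\sigma$. Consider a solution of (1) with $g$ in place of $y$, and let $z^*=\widehat Y\widehat c$. Optimality gives
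$$\phi(g-z^*)+\|\widehat c\|_1\le\phi(g). \tag{8}$$
By (2), it follows that $\|\widehat c\|_1\le\phi(z^*)\le R\mu\|\widehat c\|_1$. If $R\mu<1$, then $\widehat c=0$, as in [3]. So assume $R\mu\ge1$.

Set $t=32R^2\mu\sqrt{\log N}$ and $T=S_1\cap\{\widehat Ya:\|a\|_1\le t\}$. Each entry of $\widehat Y^\top g$ is centered Gaussian with variance at most $\mu^2$, so
$$\omega(T)\le t\mu\sqrt{2\log(2N)}\le2t\mu\sqrt{\log N}=\frac{t^2}{16R^2}.$$
The function $G(x)=\phi(x)-\min_{z\in T}\phi(x-z)$ is $2R$-Lipschitz, and Lemma 1 gives $\mathbb EG(g)\le t/2$. By (3),
$$\mathbb P(G(g)\ge t)\le e^{-t^2/(32R^2)}\le N^{-32}.$$
Suppose that some solution has $\|\widehat c\|_1\ge t$. Then $z=tz^*/\|\widehat c\|_1$ lies in $T$. By (8) and convexity, $\phi(g-z)\le\phi(g)-t$, so $G(g)\ge t$. Such a solution therefore exists with probability at most $N^{-32}$.

We now pass to $y$. The norm $\|g\|_2$ is independent of $y$, and $\mathbb P(\|g\|_2\ge\sqrt d/2)\ge1/6$ by the Paley–Zygmund inequality. By homogeneity, the probability that some solution for $y$ has $\|\widehat c\|_1\ge2t/\sqrt d$ is at most $6N^{-32}$. This gives the first bound, and (2) gives the second.

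Finally, by (4), all data points $x$ satisfy $|\langle y,x\rangle|\le4\sqrt{\log N/d}$, except with probability $2N^{-7}$. Taking the inner product of the constraint in (1) with $y$ then gives
$$1\le4\sqrt{\log N/d}\,\big(\|c\|_1+\|\widehat c\|_1\big).$$
This proves the third bound, and $6N^{-32}+2N^{-7}\le N^{-5}$. ∎

The proof uses $\mu$ only to bound the projections of the columns of $\widehat Y$ on $S_1$. With $\mu$ defined in that way, Theorem 1 also covers outliers and intersecting subspaces.

### 3.2. Building blocks for the lower bounds

Our examples use a classical equi-isoclinic arrangement [16]. Let $n\ge3$, and let $v_1,\dots,v_n\in\mathbb R^{n-1}$ be the unit vertices of a centered regular simplex. The *simplex arrangement* consists of the subspaces $S_i=v_i\otimes\mathbb R^d$. They are disjoint, and every principal angle between two of them has cosine $\mu=1/(n-1)$. We identify $S_1$ with $\mathbb R^d$.

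**Lemma 2** *Let $Y_1=v_1\otimes A$ and $Y_j=v_j\otimes X$ for $j\ge2$. Then (1) has the same value as*
$$\min\ \|c\|_1+\|\beta\|_1\quad\text{subject to}\quad y=Ac+\mu X\beta. \tag{9}$$
*Every solution $(c,\widehat c)$ of (1) gives a solution $(c,\beta)$ of (9) with $\|\beta\|_1=\|\widehat c\|_1$.*

**Proof.** Up to scaling, the only linear relation among the $v_i$ is $\sum v_i=0$. So the constraint in (1) says that $Xc_j=Ac-y$ for all $j\ge2$. Setting $\beta=-\sum_{j\ge2}c_j$ gives a feasible point of (9) of no greater cost. Conversely, setting $c_j=-\mu\beta$ gives a feasible point of (1) of equal cost. ∎

We also need well spread points. The block construction below is standard (see, *e.g.*, [17]).

**Lemma 3** *Let $1\le b\le m$ be integers.*

*(a) There are at most $3^bm$ unit vectors $f_j\in\mathbb R^m$, with $\|f_j\|_1\le2\sqrt b$, whose convex hull contains the centered ball of radius $\frac13\sqrt{b/m}$. Both properties survive small perturbations.*

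*(b) Let $a_1,\dots,a_d\in\mathbb R^m$ have norm at most one, and let $\varepsilon>0$. After a suitable common rotation of the $f_j$, the $\ell_1$ program representing $g$ by the $f_j$ has a dual solution $\lambda$ with $\max_i|\langle\lambda,a_i\rangle|<\varepsilon$, except with probability $2de^{-\varepsilon^2b/18}$.*

**Proof.** (a) Split the coordinates into $\lceil m/b\rceil\le2m/b$ blocks of size at most $b$. On the unit sphere of each block take a $1$-net of at most $3^b$ points. These points have $\ell_1$ norm at most $\sqrt b$. A unit vector $x$ has norm at least $\sqrt{b/(2m)}$ on some block, so
$$\max_j\langle x,f_j\rangle\ge\tfrac12\sqrt{b/(2m)}>\tfrac13\sqrt{b/m}.$$

(b) Let $\lambda^0(x)$ be a measurable choice of dual solution before rotation. By (a), $\|\lambda^0(x)\|_2\le3\sqrt{m/b}$. After applying a uniformly random orthogonal matrix $U$, a dual solution is $\lambda=U\lambda^0(U^\top g)$. Since $U^\top g$ is independent of $U$, the direction of $\lambda$ is uniform given $U^\top g$. Apply (4) and a union bound, and then fix $U$ by averaging. ∎

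### 3.3. Lower bound for exact recovery

We fill a hyperplane of $S_1$ with well spread points. The remaining direction is then cheaper to represent through the other subspaces.

**Theorem 2** *Let $0<\sigma\le1$ and $0<\varepsilon<1$. Let $1\le b<d$ and $n\ge3$ be integers with*
$$\mu=\frac1{n-1}\ge\frac{\sigma}{(1-\varepsilon)\sqrt d}.$$
*There are data on the simplex arrangement, with at most $3^{b+1}d$ points per subspace and all $\sigma_i\ge\sigma$, for which (1) has an exact solution with probability at most $2de^{-\varepsilon^2b/18}$. Moreover, for some unit vector of $S_1$, every solution has $\mathrm{Res}=\mathrm{SpErr}=1$.*

**Proof.** Let $u$ be the first coordinate vector and $E=u^\perp$. Take an orthogonal matrix whose first row has all entries $1/\sqrt d$. Multiply that row by $\sigma$ and the other rows by $\sqrt{(d-\sigma^2)/(d-1)}$. The result has least singular value $\sigma$, and its columns are unit vectors
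$$(\sigma/\sqrt d)\,u+a_i,\qquad a_i\in E.$$
Let $A$ consist of these columns and the vectors of Lemma 3(b) in $E$. Let $X$ be the identity matrix.

Write $g=g_uu+g_E$. Let $V_E$ be the least $\ell_1$ cost of $g_E$ in the vectors of Lemma 3. Outside an event of the stated probability, $g_u\neq0$ and there is a dual solution $\lambda_E$ with $\varepsilon'=\max_i|\langle\lambda_E,a_i\rangle|<\varepsilon$. Put
$$\lambda=\lambda_E+s\operatorname{sign}(g_u)\,u,\qquad s=(1-\varepsilon')\sqrt d/\sigma>1/\mu.$$
Then $\|A^\top\lambda\|_\infty\le1$. So every representation of $g$ by $A$ alone costs at least $\langle\lambda,g\rangle=V_E+s|g_u|$. Using the column $u$ of $X$ in (9) gives the smaller cost $V_E+|g_u|/\mu$. Hence no solution is exact.

For $y=u$, the vector $u/\mu$ is a dual solution of (9), and $\|A^\top u/\mu\|_\infty<1$. This forces $c=0$. ∎

With $b=\lceil54\varepsilon^{-2}\log d\rceil$ and $d$ large, each subspace has $d^{O(1/\varepsilon^2)}$ points, and exact recovery has probability at most $2/d^2$. So the constant in $\mu<\sigma/\sqrt d$ is optimal even if only one percent of the vectors are to be recovered.

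The failure is caused by points of the *correct* subspace. Take $\sigma=1$ and delete the vectors of Lemma 3, so that $Y$ is orthonormal. The argument of [10] then applies. By Hoeffding's inequality, $Y\operatorname{sign}(Y^\top y)$ certifies exact recovery with probability at least $1-2Ne^{-1/(2\mu^2)}$.

### 3.4. Lower bound on the wrong coefficients

To match Theorem 1 we need many wrong coefficients, and their contributions must not cancel. We will give each useful column of $\mu X$ a near twin built from $A$. The twins differ only along one direction $w$. An optimal solution then takes its positive coefficients from one family and its negative coefficients from the other, so the wrong contributions add up along $w$.

**Theorem 3** *Let $0<\sigma\le1$, and let $b,d\ge1$ and $n\ge3$ be integers with*
$$\frac{500\,\sigma}{\sqrt d}\le\mu=\frac1{n-1}\le\frac\sigma{\sqrt b}. \tag{10}$$
*There are data on the simplex arrangement, with at most $3^{b+1}d$ points per subspace and all $\sigma_i\ge\sigma$, such that every solution of (1) satisfies*
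$$\|\widehat c\|_1\ge\frac{\mu\sqrt{db}}{C\sigma^2},\qquad\mathrm{Res}\ge\frac{\mu^2\sqrt{db}}{C\sigma^2},\qquad\mathrm{SpErr}\ge\frac1C\min\Big\{1,\frac{\mu b}{\sigma^2}\Big\} \tag{11}$$
*outside an exceptional event. This event has probability at most $C\sigma^2/(\mu^2db)$, plus $2de^{-b/72}$ if $\sigma>1/2$.*

**Proof.** *Step 1: the data.* Put
$$k=\Big\lfloor\frac{\mu^2db}{10^5\sigma^2}\Big\rfloor,\qquad\delta=\frac1{k^2},\qquad\tau=\frac{\mu}{\sqrt{1+(1+\delta)^2}},\qquad\kappa=\frac{\tau\sqrt b}{20}.$$
By (10), $2b\le k\le10^{-5}d$. Also $\mu/2\le\tau\le\mu/\sqrt2$ and $\mu\le1/2$. Split the coordinates as
$$\mathbb R^d=F\oplus\mathbb Rw\oplus\mathbb Ru\oplus E,\qquad F=\operatorname{span}(e_1,\dots,e_k).$$

Take vectors $f_j\in F$ from Lemma 3(a). Perturb them slightly and independently, using distributions with densities on the sphere. Almost surely, the program
$$\min\ \|\zeta\|_1+\|\gamma\|_1\quad\text{subject to}\quad x=\tau\sum_j\zeta_jf_j+\kappa\gamma,\quad\gamma\in F, \tag{12}$$
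has a unique solution for every $x\in F$. Indeed, the columns used by two different solutions are linearly dependent. With suitable signs, they lie on the hyperplane $\langle\lambda,\cdot\rangle=1$ of a dual solution. A minimal dependent subset is therefore affinely dependent, has at most $k+1$ members, and contains some $\pm\tau f_j$. That vector lies in the affine hull of at most $k$ other signed columns, which has probability zero. Fix $f_j$ for which uniqueness holds.

Next we build a basis. Choose an orthogonal $d\times d$ matrix as follows. Its $u$-row has all entries $1/\sqrt d$. Its rows for $e_1,\dots,e_k,w$ have disjoint supports, and on each support the entries have equal modulus and sum to zero. The supports have size $2\lfloor d/(4k)\rfloor$ for each $e_i$ and $2\lfloor d/4\rfloor$ for $w$. Multiply the $u$-row by $\sqrt{d-(d-1)\sigma^2}$ and all other rows by $\sigma$. The resulting matrix $B$ has unit columns and least singular value $\sigma$. Each column $x$ satisfies
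$$\|x_F\|_1\le2\sigma\sqrt{k/d},\qquad|x_w|\le2\sigma/\sqrt d,\qquad\|x_E\|_2\le\sigma. \tag{13}$$

Call $\tau(f_j+w)$ and $\kappa e_i$ the *short vectors*. They have norm at most $1/2$. The columns of $A$ are:

1. the two unit vectors $v\pm\sqrt{1-\|v\|_2^2}\,u$, for each short vector $v$;
2. the columns of $B$;
3. the vectors of Lemma 3 in $E$, adjusted as follows.

If $\sigma\le1/2$, add to the third group the vectors $x_E/\|x_E\|_2$, for the columns $x$ of $B$ with $x_E\neq0$. If $\sigma>1/2$, instead rotate that group by Lemma 3(b), with $\varepsilon=1/2$ and with the $x_E$ as the $a_i$.

The columns of $X$ are the columns of $B$ and the unit vectors $(\tau/\mu)(f_j+(1+\delta)w)$. Both $A$ and $X$ contain $B$ and have at most $3^{b+1}d$ columns.

*Step 2: a smaller program.* By Chebyshev's inequality, with probability at least $1-C/k$,
$$\|g_F\|_2\le\tfrac43\sqrt k,\qquad\|g_F\|_1\ge\tfrac34k,\qquad|g_w|,|g_u|\le\tfrac18\sqrt k,\qquad\|g\|_2\le2\sqrt d. \tag{14}$$
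Assume (14), and note that $\sqrt k\le k/\sqrt b$. Let $V$ be the value of
$$\begin{aligned}&\min\ \|\alpha\|_1+\|\beta\|_1+\|\gamma\|_1\quad\text{subject to}\\&g_F+g_ww=\tau\sum_j\alpha_j(f_j+w)+\tau\sum_j\beta_j\big(f_j+(1+\delta)w\big)+\kappa\gamma.\end{aligned} \tag{15}$$

Let $s=3\|g_F\|_2\sqrt{k/b}$. By Lemma 3(a), the points $g_F/s$, $-g_F/s$ and $0$ are convex combinations of the $f_j$. Call their weight vectors $\pi^+,\pi^-,\pi^0$. Then
$$\alpha=\frac s{2\tau}(\pi^+-\pi^-)+\frac{g_w}\tau\pi^0,\qquad\beta=0,\qquad\gamma=0$$
is feasible. Hence
$$V\le\frac{s+|g_w|}\tau\le\frac{5k}{\tau\sqrt b},\qquad\text{and so}\quad\kappa V\le\frac k4. \tag{16}$$
For any solution of (15), taking $\ell_1$ norms in $F$ gives $\frac34k\le2\tau\sqrt b\,(\|\alpha\|_1+\|\beta\|_1)+\kappa V$. Thus
$$\tau\big(\|\alpha\|_1+\|\beta\|_1\big)\ge\frac k{4\sqrt b}. \tag{17}$$

*Step 3: the signs.* Fix a dual solution $\lambda_F+\lambda_ww$ of (15). Its constraints give $\|\lambda_F\|_\infty\le1/\kappa$. Averaging the constraints for $\alpha$ with weights $\pi^0$ gives $|\lambda_w|\le1/\tau$.

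Suppose that $\lambda_w=0$. Then $\lambda_F$ is dual feasible for (12) with $x=g_F$, and has value $V$. So any solution of (15) makes $(\alpha+\beta,\gamma)$ a solution of (12). By uniqueness, $\zeta=\alpha+\beta$ is determined by $g_F$. The $w$-coordinate of (15) gives
$$\Big|g_w-\tau\sum_j\zeta_j\Big|\le\tau\delta V\le\frac5k.$$
Since $g_w$ is a standard Gaussian independent of $g_F$, this has probability at most $4/k$. We discard this event.

Now suppose that $\lambda_w>0$. For each $j$,
$$-1\le\tau\big(\langle\lambda_F,f_j\rangle+\lambda_w\big)<\tau\big(\langle\lambda_F,f_j\rangle+(1+\delta)\lambda_w\big)\le1.$$
By complementary slackness, every solution of (15) has $\alpha\le0$ and $\beta\ge0$. If $\lambda_w<0$, both signs are reversed. In either case, the $w$-coordinate shows that $\tau\|\alpha\|_1$ and $\tau(1+\delta)\|\beta\|_1$ differ by $|g_w|\le k/(8\sqrt b)$. Together with (17), this gives
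$$\tau\|\alpha\|_1\ge\frac k{16\sqrt b},\qquad\tau(1+\delta)\Big|\sum_j\beta_j\Big|\ge\frac k{16\sqrt b}. \tag{18}$$

*Step 4: the full program.* Let $V_E$ be the least cost of $g_E$ in the third group of columns. By Lemma 3(a) and (14), $V_E\le6d/\sqrt b$. There is a dual solution $\lambda_E\in E$ with $|\langle\lambda_E,x\rangle|\le1/2$ for all columns $x$ of $B$. For $\sigma\le1/2$, this follows from (13) and the added columns. For $\sigma>1/2$, it holds except with probability $2de^{-b/72}$.

We claim that (9), with right side $g$, has value $V+V_E$. Take a solution of (15), and divide the coefficient of each short vector between its two columns in $A$. Without changing the cost, this produces any $u$-coordinate of modulus up to $\frac{\sqrt3}2\|\alpha\|_1$. By (18) and $\tau\le1/\sqrt8$, that bound is at least $\sqrt k/8\ge|g_u|$. So the cost $V+V_E$ is attained.

Conversely, let $\lambda=\lambda_F+\lambda_ww+\lambda_E$, so that $\langle\lambda,g\rangle=V+V_E$. The dual constraints of (9) hold by construction for all columns outside $B$. For a column $x$ of $B$, (10) and (13) give
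$$|\langle\lambda,x\rangle|\le\frac{2\sigma\sqrt{k/d}}\kappa+\frac{2\sigma}{\tau\sqrt d}+\frac12\le\frac{80}{10^{5/2}}+\frac4{500}+\frac12<1.$$
This proves the claim. It also shows that no solution of (9) uses a column of $B$, either in $A$ or in $X$.

Now project any solution of (9) on $F\oplus\mathbb Rw$ and on $E$. We obtain feasible points for (15) and for the program in $E$, with total cost at most $V+V_E$. Both must be optimal. Hence (18) applies to the coefficients $\beta$ of $X$, and
$$\|g-Ac\|_2\ge|\langle\mu X\beta,w\rangle|\ge\frac k{16\sqrt b}.$$
By Lemma 2 and (2), every solution of (1) for $g$ therefore has $\|\widehat c\|_1\ge k/(16\mu\sqrt b)$. Dividing by $\|g\|_2\le2\sqrt d$ gives the first two bounds in (11). Finally, (16) gives
$$\mathrm{SpErr}\ge\frac{k/(16\mu\sqrt b)}{V+V_E}\ge\frac k{16(10k+6\mu d)},$$
which implies the third. ∎

If $b\ge\log(nd)$, then $\log N\le Cb$. In that case, throughout the range (10), all three bounds of Theorem 1 are attained up to absolute constants, with SpErr capped at one. For $\sigma\le1/2$ we may also take $b=1$. Then $9d$ points per subspace attain the bounds up to their logarithmic factors.

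### 3.5. Thresholds for classification and for the recovery error

Combining the upper and lower bounds gives the remaining two thresholds.

**Corollary 1** *Fix $\sigma\in(0,1]$, and consider data with all $\sigma_i\ge\sigma$.*

*(a) If $\mu\le\sigma/(10(d\log N)^{1/4})$, then SRC assigns $y$ to $S_1$ with probability at least $1-N^{-5}$. For large $d$, there are data with $N\le d^C$ and $\mu\le C\sigma/(d\log N)^{1/4}$ on which, with probability $1-o(1)$, $\mathrm{Res}>1$ and SRC errs.*

*(b) If $\mu\le\varepsilon\sigma^2/(256\log N)$, then $\mathrm{SpErr}\le\varepsilon$ with probability at least $1-N^{-5}$. For large $d$, there are data with $N\le d^C$ and $\mu\le C\sigma^2/\log N$ on which $\mathrm{SpErr}\ge1/C$ with probability $1-o(1)$.*

**Proof.** In (a), Theorem 1 gives $\mathrm{Res}\le0.64$, while every other class has residual at least $\sqrt{1-\mu^2}>0.9$. The guarantee in (b) is immediate from (7).

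For the examples, apply Theorem 3 with $b=\lceil216\log d\rceil$. For (b), take $n-1=\lfloor b/\sigma^2\rfloor$. For (a), take $n-1=\lfloor(db)^{1/4}/(C_0\sigma)\rfloor$, with the constant $C_0$ large enough that (11) gives $\mathrm{Res}>1$. In both cases, for large $d$, condition (10) holds, $\log N\le Cb$, and the exceptional probability tends to zero.

In (a), add one more $d$-dimensional subspace, orthogonal to the others, with an orthonormal basis as its data. It receives zero coefficients and has residual one, so SRC prefers it to $S_1$. ∎

## 4. CONSEQUENCES FOR CLUSTERING

SSC applies (1) to each data point, using the other points as the dictionary. Suppose that each subspace has dimension $d$ and contains $N_g>d$ independent uniform unit points, as in [4]. In addition, allow a fixed set of further unit points in the subspaces, chosen without seeing the random ones. The condition of [3] is preserved by such additions. We show that the guarantee of [4] is not, although the damage is limited.

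**Corollary 2** *(a) For any added points, with probability at least $1-N^{-4}$, every random point $y$ of $S_1$ has*
$$\mathrm{SpErr}\le\frac{256\,\mu\log N}{d\,r_y^2},$$
*where $r_y$ is the inradius of the other random points of $S_1$.*

*(b) Consider the simplex arrangement with $\mu\ge8\sqrt{\log N_g/d}$. One can add at most $dN_g^C$ fixed points to $S_1$, and one to each other subspace, so that with probability at least $1-2N_g^{-2}$ no random point of $S_1$ has an exact solution.*

**Proof.** (a) Adding points cannot decrease the inradius. Condition on all points except $y$, apply Theorem 1 with $\sigma=r_y\sqrt d$, and take a union bound.

(b) Let $b=\lceil144\log N_g\rceil$. Since $\mu\le1/2$, we have $b<d$. Fix a unit vector $u$. Add the vectors of Lemma 3(a) in $E=u^\perp$ to $S_1$, and add $v_j\otimes u$ to each other $S_j$.

For a random point $y$ of $S_1$, let $V_E$ and $\lambda_E$ be the cost and a dual solution for $y_E$ in the added vectors. Put $\lambda=\lambda_E+(2/\mu)\operatorname{sign}(y_u)u$. Then
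$$\|\lambda\|_2^2\le\frac{9d}b+\frac4{\mu^2}\le\frac d{8\log N_g}.$$
By (4), another random point $x$ of $S_1$ has $|\langle\lambda,x\rangle|>1$ with probability at most $2N_g^{-4}$. Take a union bound over the pairs $(x,y)$. Outside this event, every representation of $y$ by other points of $S_1$ costs at least $V_E+2|y_u|/\mu$. The added points give a representation of cost $V_E+|y_u|/\mu$, which is almost surely smaller. ∎

For example, let $N_g=2d+1$, so that $r_y\ge1/(C\sqrt d)$ with high probability [4]. Take the simplex arrangement with $C\sqrt{\log d/d}\le\mu\le1/(C\log d)$. Without added points, all solutions are exact with high probability [4]. Polynomially many added inliers then give every random point of $S_1$ a wrong neighbor. Yet for any fixed addition of polynomial size, the fraction of wrong mass at these points is $O(\mu\log d)$ with high probability. These statements concern the sparse coefficients. We have not analyzed the spectral step of SSC.

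## 5. REFERENCES

[1] E. Elhamifar and R. Vidal, "Sparse subspace clustering," in *CVPR*, 2009.

[2] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma, "Robust face recognition via sparse representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 31, 2009.

[3] E. Elhamifar and R. Vidal, "Clustering disjoint subspaces via sparse representation," in *ICASSP*, 2010.

[4] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, vol. 40, pp. 2195–2238, 2012.

[5] C. You and R. Vidal, "Subspace-sparse representation," arXiv:1507.01307, 2015.

[6] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

[7] D. P. Robinson, R. Vidal, and C. You, "Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis," arXiv:1912.13091, 2019.

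[8] E. Elhamifar, M. Soltanolkotabi, and S. Sastry, "Approximate subspace-sparse recovery with corrupted data via constrained $\ell_1$-minimization," arXiv:1412.7260, 2014.

[9] C. Shen, L. Chen, Y. Dong, and C. E. Priebe, "Sparse representation classification beyond $\ell_1$ minimization and the subspace assumption," arXiv:1502.01368, 2015.

[10] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[12] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[14] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *AISTATS*, 2016.

[15] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *NIPS*, 2017.

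[16] P. W. H. Lemmens and J. J. Seidel, "Equi-isoclinic subspaces of Euclidean spaces," *Indag. Math.*, 1973.

[17] T. Figiel and W. B. Johnson, "Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant," *Israel J. Math.*, vol. 37, 1980.
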